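# Estimation of the noise density with a rough drift in the mean: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $X^t=\mu^t+Z^t\in\mathbf R^p$, observed at the $T$ points of a regular $d$-dimensional grid. The noise vectors are i.i.d. and centered, with bounded fourth moment, and the unknown drift has smoothness $\gamma>0$. For noise densities of Sobolev smoothness $s>1$ we prove that the minimax mean integrated squared error is of the exact order
$$T^{-2s/(2s+p)}+T^{-4\gamma/d}+(T\Lambda_T)^{-2s\gamma/(2\gamma+d)}.$$
Here $\Lambda_T=\log T$ when the smoothness of the drift is measured in $L_q$, $2\le q<\infty$, and $\Lambda_T=(\log T)^{1+d/\gamma}$ for Hölder drifts. Thus the rate for directly observed noise is attainable if and only if $\gamma/d\ge\max\{s/(4s+2p),\,1/(2s+p-2)\}$. For $p=1$ we also find the minimax $L_2$ rate for the distribution function, which is parametric if and only if $\gamma/d\ge\max\{1/4,\,1/(2s)\}$. The estimator uses a different time window for each frequency.

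**Key Words:** Error density, information percolation, locally identically distributed data, minimax rate, spatial data, time series data.

**Short title:** Noise density with a rough drift

## 1 Introduction

Suppose that we observe
$$X^t=\mu^t+Z^t\in\mathbf R^p,\qquad t\in\mathbf T=\{1,\dots,N\}^d,\qquad T=N^d. \tag{1}$$
The $Z^t$ are i.i.d. with mean zero and unknown density $f$, and the drift $\mu^t$ is deterministic and unknown. The case $d=1$ is the time series setting and $d\ge2$ is the spatial setting. Klemelä (2006, Remark 5) gives this mean-nonstationary model as a basic example of locally identically distributed data.

Klemelä (2006) estimates the density at a given time with a time localized kernel estimator. He obtains the usual rate $T^{-2s/(2s+p)}$ when the densities are, on a weighted average, within $O(T^{-1/2})$ of the target. Mazzetto and Upfal (2023) find the slower minimax rates for independent data with a larger, unstructured drift. In model (1), however, all observations share the shape $f$. We ask how accurately this shape can be estimated, and how rough the drift may be before anything is lost.

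The standard approach is to fit the drift and treat the residuals as noise. Efromovich (2005), answering a question of Pinsker, shows that with a differentiable univariate regression function this can be as good as observing the noise. Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2009) obtain the parametric rate for the distribution function under random design, the latter for $\gamma>3d/2$. These are sufficient conditions.

The effect of a rough mean is well understood for the noise variance. On a grid the squared error has order $T^{-1}+T^{-4\gamma/d}$, see Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). For random design see Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). We are not aware of a corresponding result for the whole noise distribution.

We prove that for $s>1$ and all $\gamma>0$, over the classes of Section 2.1, the minimax risk for $f$ has the order
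$$R_T(s,p)=T^{-2s/(2s+p)}+T^{-4\gamma/d}+(T\Lambda_T)^{-2s\gamma/(2\gamma+d)},\qquad 
\Lambda_T=\begin{cases}\log T,&2\le q<\infty,\\ (\log T)^{1+d/\gamma},&q=\infty.\end{cases} \tag{2}$$
The first term is the rate for directly observed noise. The second arises because a drift which oscillates from site to site cannot be told apart from noise.

The third term has no counterpart in variance estimation. The drift can be located only up to $T^{-\gamma/(2\gamma+d)}$, and ripples of $f$ with a logarithmically shorter wavelength cannot be positioned relative to the bulk of $f$. This term dominates when $(s-2)/4<\gamma/d<1/(2s+p-2)$. For example, when $p=d=1$ and $s=2$, the rate is $T^{-4/5}$ for $\gamma\ge1/3$ and $(T\Lambda_T)^{-4\gamma/(2\gamma+1)}$ for $\gamma<1/3$.

The proofs use several earlier ideas.

- Recovering a distribution from linear forms goes back to Kotlarski (1967). Our pilot estimator is in the spirit of Li and Vuong (1998) and Belomestny (2003).
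- The gain from $T$ to $T\log T$ is known in the estimation of nonsmooth functionals under Gaussian noise, see Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020). The latter also exploit a moment constraint on the prior when $q<\infty$.
- Our extrapolation step is related to Cook and Stefanski (1994).
- The lower bound uses oscillating perturbations, as in Fan (1991), and the comparison with erasure channels of Polyanskiy and Wu (2020).

Section 2.1 defines the classes and the estimator. Section 2.2 proves the upper and lower bounds, for the density and for the distribution function. Section 3 applies them to the density of the observation at a given time. The results concern orders of magnitude, i.i.d. noise and a regular grid. We do not treat $s\le1$.

We write $a_T\preceq b_T$ when $a_T\le Cb_T$ for all large $T$, and $a_T\asymp b_T$ when also $b_T\preceq a_T$. Positive constants $c,C$ depend only on the dimensions and the parameters of the classes. The Euclidean norm is $|\cdot|$, the first unit vector is $e_1$, and $\|\xi\|_P=(E|\xi|^2)^{1/2}$. Throughout,
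$$\theta=\gamma/d,\qquad \delta=T^{-\theta/(1+2\theta)},\qquad \rho=T^{-1/2}+T^{-2\theta},\qquad U_*=(T\Lambda_T)^{\theta/(1+2\theta)}.$$

## 2 Estimation of the noise distribution

### 2.1 Smoothness classes and the estimator

Let $\varphi(u)=Ee^{iu\cdot Z^t}$. When $p=1$, let $F$ be the distribution function of $Z^t$.

**Definition 1** *The class $\mathcal F=\mathcal F(s,L)$ consists of the densities on $\mathbf R^p$ with*
$$\int zf(z)\,dz=0,\qquad\int|z|^4f(z)\,dz\le L^4,\qquad\int(1+|u|)^{2s}|\varphi(u)|^2du\le L^2.$$

Fix an integer $r>\gamma$. Put $b_j=(-1)^j\binom rj$ and $\Delta_k\mu^t=\sum_{j=0}^rb_j\mu^{t+jk}$.

**Definition 2** *The class $\mathcal M=\mathcal M(\gamma,q,M)$ consists of the drifts such that, for all $k\in\mathbf Z^d$,*
$$\Big(T^{-1}\sum_{t:\ t,\,t+rk\in\mathbf T}|\Delta_k\mu^t|^q\Big)^{1/q}\le M(|k|/N)^\gamma .$$
*For $q=\infty$ the left side is the maximum over $t$.*

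**Remark 1** This is the discrete Nikolskii condition. It holds with $q=\infty$ when $\mu^t=\mu(t/N)$ and $\mu$ lies in a Hölder ball of order $\gamma$. For $q=\infty$ our lower bounds use only drifts of this kind, so the results also hold for the usual Hölder balls.

We remove the drift with local contrasts. Consider the vectors of positive integers whose first coordinate is $1$ modulo $r+1$. List them by increasing length as $k_1,k_2,\dots$, so that $|k_a|\le Ca^{1/d}$. Call $t$ a *center* when $t\in\{1,\dots,\lfloor N/2\rfloor\}^d$ and $t_1$ is divisible by $r+1$. There are $n\asymp T$ centers. An average over them is denoted by $\operatorname{avg}$ or by a bar.

A *weight vector of length $m$* is a vector $w\in\mathbf R^m$ with $\sum_aw_a=1$ and $|w_a|\le2/m$. We use only lengths $m=o(T)$, so for large $T$ all sites below lie in $\mathbf T$. For a center $t$ define
$$W_t=\sum_{a=1}^mw_a\Delta_{k_a}X^t=Z^t+V_t+D_t,$$
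where
$$V_t=\sum_{a=1}^m\sum_{j=1}^rw_ab_jZ^{t+jk_a},\qquad D_t=D_t(w)=\sum_{a=1}^mw_a\Delta_{k_a}\mu^t.$$
The first coordinate of $t+jk_a$ is $j$ modulo $r+1$. Hence the sites appearing in $V_t$ are distinct, and none of them is a center. Put
$$\Phi_w(u)=\operatorname{avg}e^{iu\cdot(W_t-\bar W)},\qquad D_t^\circ=D_t-\bar D,\qquad A_w(u)=\operatorname{avg}e^{iu\cdot D_t^\circ}.$$

We first estimate $\psi=\log\varphi$ on the ball $|v|\le v_0=1/(2L)$. All complex logarithms are principal. Let $m_0=2\sum_{j=1}^rb_j^2$, and for a function $\chi$ on this ball let
$$(Q\chi)(v)=m_0\sum_{j=1}^r\chi(b_jv/m_0).$$
Take equal weights of length $m_0$, project $\Phi_w(v)$ onto the disc $\{z:|z-1|\le L^2|v|^2\}$, and let $\hat\chi(v)$ be the logarithm of the projection. The pilot estimator is
$$\hat\psi=\sum_{k\ge0}(-Q)^k\hat\chi.$$
The operator $Q$ contracts the norm $\sup_v|\chi(v)|/|v|^2$ by the factor $1/2$. Thus the series converges and $|\hat\psi(v)|\le4L^2|v|^2$.

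Let $C_0=2^{r+1}/v_0$. For a weight vector of length $m\ge C_0|u|$ put
$$\hat\varphi_w(u)=\Phi_w(u)\exp\Big(-\sum_{a=1}^m\sum_{j=1}^r\hat\psi(w_ab_ju)\Big). \tag{3}$$

**Definition 3** *The estimator $\hat\varphi$ with cutoff $U$ and parameter $\lambda\ge1$ equals $\exp\hat\psi(u)$ for $|u|\le v_0$ and $0$ for $|u|>U$. For $v_0<|u|\le U$ it equals (3) with equal weights of length*
$$m(u)=\lceil C_0|u|+|u|^2/\lambda\rceil .$$
*The estimator $\hat f$ is the real part of the inverse Fourier transform of $\hat\varphi$. For $p=1$, the function $\hat F-I_{[0,\infty)}$ is the real part of the inverse Fourier transform of $i(\hat\varphi(u)-1)/u$.*

**Remark 2** Low frequencies use a bounded number of neighbors, which removes the drift almost exactly. High frequencies need more neighbors, because the noise $V_t$ must be deconvolved. A large $\lambda$ shortens the windows and increases the variance.

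### 2.2 Results

To treat the two losses together, put $(s',p')=(s,p)$ for the density and $(s',p')=(s+1,0)$ for the distribution function. By Plancherel's formula the loss is, up to a constant, at most
$$\int|\hat\varphi(u)-\varphi(u)|^2\,|u|^{-2(s'-s)}du. \tag{4}$$

#### 2.2.1 Rates of convergence

**Theorem 1** *Consider model (1) with $s>1$, $\gamma>0$, $2\le q\le\infty$ and $L,M>0$. There are estimators, depending on these parameters, such that*
$$\sup_{\mathcal F\times\mathcal M}E\|\hat f-f\|_2^2\preceq R_T(s,p),$$
*and, when $p=1$,*
$$\sup_{\mathcal F\times\mathcal M}E\|\hat F-F\|_2^2\preceq R_T(s+1,0).$$

*Proof.* We bound the variance and the bias, and then choose $U$ and $\lambda$. One case also needs an extrapolation step.

**Variance.** By Lemma 1 below, the frequencies $|u|\le v_0$ contribute $O(\rho^2)$ to the expectation of (4). For $v_0<|u|\le U$ write $A(u)=A_w(u)$, with the weights of Definition 3. The same lemma gives
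$$\|\hat\varphi(u)-\varphi(u)A(u)\|_P\preceq e^{C\lambda}\big(T^{-1/2}+(1+|u|)|\varphi(u)|\rho\big). \tag{5}$$
We integrate and use Definition 1. The risk is at most a constant times
$$U^{-2s'}+e^{C\lambda}\big(U^{p'}/T+\rho^2\big)+\mathcal B^2,\qquad \mathcal B=\sup_{v_0<|u|\le U}|u|^{-s'}|A(u)-1|. \tag{6}$$

**Bias.** Since $q\ge2$, Minkowski's inequality gives $\operatorname{avg}|D_t^\circ|^2\le\operatorname{avg}|D_t|^2\preceq(m/T)^{2\theta}$. Since $\operatorname{avg}D_t^\circ=0$,
$$|A_w(u)-1|\preceq\min\{1,\ |u|^2(m/T)^{2\theta}\}. \tag{7}$$
For $|u|>v_0$ we have $m(u)\preceq|u|^2$, so
$$|A(u)-1|\preceq\min\{1,(\delta|u|)^{2+4\theta}\}. \tag{8}$$
Therefore $\mathcal B\preceq\delta^{\min(s',2+4\theta)}\le\delta^{s'}+T^{-2\theta}$.

**Collecting the results.** With $\lambda=1$ and $U=T^{1/(2s'+p')}$, the bound (6) becomes
$$T^{-2s'/(2s'+p')}+T^{-4\theta}+\delta^{2s'}. \tag{9}$$
This proves the theorem unless
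$$\frac{\theta}{1+2\theta}<\frac1{2s'+p'}\qquad\text{and}\qquad s'<2+4\theta. \tag{10}$$

Assume (10) from now on. We take $\lambda=c_1\log T$ and $U\asymp U_*$. By (10), $U^{p'}/T+\rho^2$ is smaller than $U^{-2s'}$ by a power of $T$. The constant in $e^{C\lambda}$ does not depend on $c_1$, so the middle term of (6) is $O(U^{-2s'})$ when $c_1$ is small. It remains to obtain $\mathcal B\preceq U^{-s'}$.

**The case $q<\infty$.** Let $U=(T\lambda)^{\theta/(1+2\theta)}$. By (7) and (10), for $v_0<|u|\le U$,
$$|u|^{-s'}|A(u)-1|\preceq T^{-2\theta}\big(|u|^{2+2\theta-s'}+\lambda^{-2\theta}|u|^{2+4\theta-s'}\big)\preceq T^{-2\theta}+U^{-s'}(\lambda/U)^{2\theta}+U^{-s'}.$$
The right side is $O(U^{-s'})$.

**The case $q=\infty$.** Let $U^{1+2\theta}=\lambda^{1+\theta}T^\theta$ and $U_0=\delta^{-1}(\log T)^{-C_1}$. For $|u|\le U_0$ we keep Definition 3. By (8) and (10), these frequencies contribute to $\mathcal B$ at most a constant times $\delta^{s'}(\log T)^{-C_1(2+4\theta-s')}$. This is $O(U^{-s'})$ when $C_1$ is large.

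For $U_0<|u|\le U$ we extrapolate from long windows to short ones. Let
$$m=\lceil U^2/\lambda\rceil,\qquad I=\lceil(\log T)^{1/4}\rceil,\qquad m_j=\lceil2^{-j}m\rceil,\quad j=0,\dots,I.$$
For large $T$ we have $m\ge C_0U$ and $m\ge2^I$. Let $w^j\in\mathbf R^m$ put equal weights on the first $m_j$ coordinates, and let
$$w(z)=w^0+\sum_{j=1}^Iz_j(w^j-w^{j-1}).$$
Since $|w_a^j-w_a^{j-1}|\le2^j/m$, this is a weight vector of length $m$ whenever $0\le z_j\le4^{-j}$ for all $j$.

Put $y_{t,j}=u\cdot D_t^\circ(w^j)$ and $x_{t,j}=y_{t,j}-y_{t,j-1}$. Because $q=\infty$ and $U(m/T)^\theta\preceq\lambda$, there is a constant $C_2$, not depending on $c_1$, such that
$$|y_{t,j}|,\ |x_{t,j}|\le C_2\lambda2^{-j\theta}.$$
The map $w\mapsto D_t^\circ(w)$ is linear, so
$$A_{w(z)}(u)=\operatorname{avg}\Big[e^{iy_{t,0}}\prod_{j=1}^Ie^{iz_jx_{t,j}}\Big]. \tag{11}$$

Let $n_j=\lceil e^2C_2\lambda2^{-j\theta}\rceil+I$. For a function of $z_j$, let $\mathcal E_j$ give the value at $z_j=1$ of its interpolation polynomial at the nodes $a4^{-j}/n_j$, $a=0,\dots,n_j$. The absolute values of the Lagrange coefficients sum to at most
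$$\sum_{a=0}^{n_j}\frac{(4^jn_j)^{n_j}}{a!\,(n_j-a)!}\le(2e4^j)^{n_j}.$$
For $|x|\le C_2\lambda2^{-j\theta}$ the interpolation remainder satisfies
$$|\mathcal E_je^{iz_jx}-e^{ix}|\le\frac{|x|^{n_j+1}}{(n_j+1)!}\le e^{-I}. \tag{12}$$

Let $\mathcal E=\mathcal E_1\cdots\mathcal E_I$, and define $\hat\varphi(u)=\mathcal E\hat\varphi_{w(z)}(u)$ and $A(u)=\mathcal EA_{w(z)}(u)$. The absolute values of the coefficients of $\mathcal E$ sum to at most
$$\exp\Big(\sum_{j=1}^In_j\log(2e4^j)\Big)\le\exp(C\lambda+CI^3).$$
Since $I^3=o(\lambda)$, Lemma 1 shows that (5) and (6) still hold, with a larger $C$ that does not depend on $c_1$.

By (11) and (12), $A(u)=\operatorname{avg}e^{iy_{t,I}}+O(Ie^{-I})$. Hence
$$|A(u)-1|\preceq Ie^{-I}+\lambda2^{-I\theta}.$$
This decreases faster than every power of $1/\log T$, whereas $U/U_0$ is bounded by a power of $\log T$. Thus $\mathcal B\preceq U^{-s'}$. $\square$

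The proof used the following lemma, which is proved in the Appendix.

**Lemma 1** *The following bounds hold uniformly over $\mathcal F\times\mathcal M$.*

1. *For $|v|\le v_0$, both $\|\hat\psi(v)-\psi(v)\|_P$ and $\|\exp\hat\psi(v)-\varphi(v)\|_P$ are $O(|v|^2\rho)$.*
2. *Let $\lambda\ge1$, and let $w$ be a weight vector of length $m=o(T)$ with $m\ge\max\{C_0|u|,|u|^2/\lambda\}$. Then*
$$\|\hat\varphi_w(u)-\varphi(u)A_w(u)\|_P\preceq e^{C\lambda}\big(T^{-1/2}+(1+|u|)|\varphi(u)|\rho\big).$$

#### 2.2.2 Lower bounds

**Theorem 2** *Consider model (1) with $s>1$, $\gamma>0$, $2\le q\le\infty$ and $M>0$. Let $L$ exceed a constant depending on $s$ and $p$. Then*
$$\inf_{\hat f}\sup_{\mathcal F\times\mathcal M}E\|\hat f-f\|_2^2\succeq R_T(s,p),$$
*and, when $p=1$,*
$$\inf_{\hat F}\sup_{\mathcal F\times\mathcal M}E\|\hat F-F\|_2^2\succeq R_T(s+1,0).$$

*Proof.* We bound the risk from below by each term of (2), using the usual reduction to testing (Tsybakov 2009, Chapter 2). Take two densities in $\mathcal F$, each with a random drift that lies in $\mathcal M$ with probability tending to one. If the two laws of the data are within total variation distance $1/2$, then the minimax risk is at least a constant times the squared distance between the two targets.

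Let $K$ be an even probability density on $\mathbf R^p$ whose Fourier transform is infinitely differentiable and supported in the unit ball. Let $f_0$ be the convolution of $K$ with the standard Gaussian density, and let $\varphi_0$ be its Fourier transform. Then $f_0$ is even, positive and smooth, with all moments finite.

**The first term.** Take $\mu=0$. Let $\kappa\ne0$ be a smooth function supported in $(0,1)^p$, with zero integral and zero first moments. Let $1/h\asymp T^{1/(2s+p)}$ be an integer, and consider
$$f_0(x)+ch^s\sum_{j\in\{0,\dots,1/h-1\}^p}v_j\,\kappa(x/h-j),\qquad v_j\in\{0,1\}.$$
The derivatives of order $k$ of the perturbation have $L_2$ norm $O(ch^{s-k})$. By interpolation these densities lie in $\mathcal F$ for small $c$. Neighboring densities have $\chi^2$ distance $O(c^2/T)$, so Assouad's lemma gives the lower bound $ch^{2s}$. For the distribution function, the pair $f_0$ and $f_0+cT^{-1/2}\kappa$ gives $c/T$.

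**The second term.** We adapt the idea of Wang et al. (2008). Let $b=2^{-r}MT^{-\theta}$. Under the first hypothesis the noise density is $f_0$ and $\mu^t=\pm be_1$, with independent fair signs. Every such drift lies in $\mathcal M$. Under the second hypothesis $\mu=0$ and the noise density is $[f_0(\cdot-be_1)+f_0(\cdot+be_1)]/2$.

The data have the same law under both hypotheses. The characteristic functions differ by $\varphi_0(u)(1-\cos bu_1)$, so the squared distance has order $b^4\asymp T^{-4\theta}$ in either loss.

**The third term: construction.** Fix an integer $D$ such that
$$(2s-2)(D-1)\theta/(1+2\theta)>1. \tag{13}$$
This is possible because $s>1$. For a large constant $C_3$ put
$$U=C_3U_*,\qquad\varepsilon=U^{-s},\qquad B=\frac{U}{2^{d+2}D},\qquad \ell=\Big\lfloor\frac12\Big(\frac{B^2}{8\log T}\Big)^{1/d}\Big\rfloor .$$
Then $\ell\to\infty$ and $\ell/N\to0$. For $\omega=\pm1$ let
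$$f_\omega(z)=f_0(z)(1+\omega\varepsilon\cos Uz_1).$$
Its Fourier transform is $\varphi_0(u)+\frac12\omega\varepsilon[\varphi_0(u-Ue_1)+\varphi_0(u+Ue_1)]$, and the three terms have disjoint supports. Thus $f_\omega$ is an even density in $\mathcal F$. The squared distance between the two targets has order $U^{-2s'}$, which is the third term.

Let $\beta\ge0$ be a smooth function supported in $(-1,1)^d$, with $\sum_{j\in\mathbf Z^d}\beta(x-j)=1$. Put $J=\{0,\dots,\lceil N/\ell\rceil\}^d$ and $\beta_{tj}=\beta(t/\ell-j)$. Under both hypotheses we use the drift
$$\mu^t=e_1\sum_{j\in J}\beta_{tj}\xi_j,$$
where the $\xi_j$ are i.i.d. with density
$$\nu(x)\propto\Big(\frac{\sin(Bx/(2n_0))}{Bx/(2n_0)}\Big)^{2n_0}.$$
We take $n_0=\lceil q\rceil+1$ when $q<\infty$ and $n_0=\lceil\log T\rceil$ when $q=\infty$. The Fourier transform of $\nu$ is supported in $[-B,B]$.

**The drift lies in $\mathcal M$.** The difference $\Delta_k$ of $t\mapsto\beta_{tj}$ is bounded by $C\min(1,|k|/\ell)^r\le C(|k|/\ell)^\gamma$. For fixed $t$ it is nonzero for $O(1)$ indices $j$. For fixed $j$ it is nonzero for $O(\ell^d)$ sites $t$. Hence $\mu\in\mathcal M$ provided that
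$$\Big(|J|^{-1}\sum_j|\xi_j|^q\Big)^{1/q}\le c(\ell/N)^\gamma, \tag{14}$$
with the maximum on the left when $q=\infty$.

The left side is at most $Cn_0/B$ with probability tending to one. For $q<\infty$ this is the law of large numbers for the variables $|B\xi_j|^q$, which have a fixed law with finite mean. For $q=\infty$ we use
$$\int(\sin y/y)^{2n_0}dy\ge cn_0^{-1/2},\qquad\int_{|y|>e}|y|^{-2n_0}dy\le Ce^{-2n_0}/n_0.$$
These give $P(|\xi_j|>2en_0/B)\preceq T^{-2}$, and $|J|\preceq T$.

The right side of (14) has order $(U^2/(T\log T))^\theta$. Thus (14) holds with probability tending to one when $U^{1+2\theta}\ge Cn_0(T\log T)^\theta$. By the definition of $U_*$ this is true for large $C_3$.

It remains to show that the two laws of the data merge. Let $\omega$ be a fair sign, independent of $\xi$. By Pinsker's inequality it suffices to prove that the mutual information $\mathcal I(\omega;X)$ tends to zero.

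**Reduction to sparse observations of the phase.** Put $\zeta_t=\omega\exp(-iU\mu_1^t)$. We generate the data in two steps. First, $Y^t$ is $\mu^t$ plus an independent standard Gaussian vector. Second, the $X^t$ are drawn independently from the densities
$$K(x-Y^t)\big(1+\varepsilon\operatorname{Re}(\zeta_te^{iUx_1})\big). \tag{15}$$
These integrate to one because the Fourier transform of $K$ vanishes at $\pm Ue_1$. Integrating out $Y^t$ gives $f_\omega(x-\mu^t)$, as required.

Let $S\subset\mathbf T$ contain each site with probability $\eta=4\varepsilon^2$, independently of everything else. Let $O_t=\zeta_t$ for $t\in S$ and $O_t=0$ otherwise. We claim that
$$\mathcal I(\omega;X)\le\mathcal I(\omega;Y,X)\le\mathcal I(\omega;Y,O). \tag{16}$$

To prove the second inequality, replace $X^t$ by $O_t$ one site at a time. At the step for $t$, let $\mathcal G$ consist of $Y$ and the current observations at the other sites. The density of $X^t$ given $(\mathcal G,\omega)$ is (15) with $\zeta_t$ replaced by $a_\omega=E(\zeta_t\mid\mathcal G,\omega)$. Its density given $\mathcal G$ is (15) with $a=E(\zeta_t\mid\mathcal G)$.

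For $\varepsilon\le1/2$, the $\chi^2$ divergence between these densities is at most $2\varepsilon^2|a_\omega-a|^2$, and hence so is the Kullback–Leibler divergence. By Pinsker's inequality, $|a_\omega-a|^2$ is at most twice the Kullback–Leibler divergence between the two conditional laws of $\zeta_t$. Taking expectations,
$$\mathcal I(\omega;X^t\mid\mathcal G)\le\eta\,\mathcal I(\omega;\zeta_t\mid\mathcal G)=\mathcal I(\omega;O_t\mid\mathcal G).$$
The chain rule gives (16).

**The clusters are bounded.** Join $j,j'\in J$ when $\beta_{tj}\beta_{tj'}>0$ for some $t\in S$, and call the connected components clusters. A site involves at most $2^d$ indices. Two sites which share an index are within maximum-norm distance $2\ell$.

Thus a cluster with more than $2^dD$ indices requires $D$ distinct sites of $S$, all within distance $2D\ell$ of one of them. Since $\ell^d\le U^2$, the probability of this event is at most
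$$T(5D\ell)^{d(D-1)}\eta^D\preceq TU^{-(2s-2)(D-1)},$$
which tends to zero by (13).

**The phases of bounded clusters are uninformative.** The matrix $\mathbf B=(\beta_{tj})$ has row sums one and column sums at most $(2\ell)^d$. Hence its squared operator norm is at most $\sigma^{-2}$, where $\sigma^2=(2\ell)^{-d}$.

Let $Y_j'$ be $\xi_j$ plus independent $N(0,\sigma^2)$ noise. The vector of first coordinates of the $Y^t$ can be generated as $\mathbf BY'$ plus an independent Gaussian vector with covariance $\mathrm{Id}-\sigma^2\mathbf B\mathbf B^\top$. The other coordinates are pure noise. So $Y$ is a randomization of $Y'$.

Let $g_\sigma$ be the $N(0,\sigma^2)$ density. Let $h_\sigma$ be the $L_2$ projection of $\sqrt{g_\sigma}$ onto the functions with spectrum in $[-B/2,B/2]$, and put $\tilde g=h_\sigma^2/\|h_\sigma\|_2^2$. This is a probability density with spectrum in $[-B,B]$. Its Hellinger affinity with $g_\sigma$ is at least $\|h_\sigma\|_2$. Therefore its total variation distance from $g_\sigma$ is at most
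$$(1-\|h_\sigma\|_2^2)^{1/2}=P(|N(0,1)|>\sigma B)^{1/2}\le\sqrt2\,e^{-\sigma^2B^2/4}\le\sqrt2\,T^{-2}.$$
Replacing $g_\sigma$ by $\tilde g$ in all the $Y_j'$ thus changes the joint law of all variables by $o(1)$ in total variation. We make this replacement, and condition on an $S$ whose clusters have at most $2^dD$ indices.

In each cluster $\mathcal C$ choose a root $j_{\mathcal C}$. Reveal $Y'$ and all the differences $\tau_j=\xi_j-\xi_{j_{\mathcal C}}$, $j\in\mathcal C$. Given this information the roots are independent, and $\xi_{j_{\mathcal C}}$ has density proportional to
$$x\mapsto\prod_{j\in\mathcal C}\nu(x+\tau_j)\,\tilde g(Y_j'-x-\tau_j).$$
The spectrum of this product lies in $[-2B|\mathcal C|,2B|\mathcal C|]\subset[-U/2,U/2]$. Its Fourier transform therefore vanishes at every nonzero multiple of $U$, which means that $\exp(-iU\xi_{j_{\mathcal C}})$ is uniform on the unit circle.

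It follows that the joint law of $Y'$, the differences $\tau_j$, and the phases $\omega\exp(-iU\xi_{j_{\mathcal C}})$ does not depend on $\omega$. These variables determine $O$. Indeed, for $t\in S$ all indices with $\beta_{tj}>0$ lie in one cluster $\mathcal C$, and
$$\zeta_t=\omega\exp(-iU\xi_{j_{\mathcal C}})\exp\Big(-iU\sum_j\beta_{tj}\tau_j\Big).$$

**Collecting the results.** We have shown that the laws of $(Y,O)$ under $\omega=1$ and $\omega=-1$ have total variation distance $o(1)$. The mutual information with a fair sign is at most this distance. By (16), $\mathcal I(\omega;X)\to0$, and the third term follows. $\square$

Comparing the exponents in (2) gives the thresholds.

**Corollary 1** *Under the assumptions of Theorem 2, the density can be estimated with risk $O(T^{-2s/(2s+p)})$, uniformly over $\mathcal F\times\mathcal M$, if and only if*
$$\frac\gamma d\ge\max\Big\{\frac s{4s+2p},\ \frac1{2s+p-2}\Big\}.$$
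*For $p=1$, the distribution function can be estimated with mean integrated squared error $O(T^{-1})$, uniformly over $\mathcal F\times\mathcal M$, if and only if*
$$\frac\gamma d\ge\max\Big\{\frac14,\ \frac1{2s}\Big\}.$$

**Remark 3** The estimator in (9) uses only $r$, $s$ and $L$. Without knowing $\gamma<r$, $q$ or $M$, it attains the rate for directly observed noise whenever any estimator does. In all other cases it is minimax at least up to a power of $\log T$.

**Remark 4** The second example of Klemelä (2006) is the volatility-nonstationary model $X^t=\sigma_tZ^t$, see also Stărică and Granger (2005). For $p=1$ the variables $\log|X^t|$ follow model (1). Suppose that $(\log\sigma_t)\in\mathcal M$ and that the density of $\log|Z^t|-E\log|Z^t|$ lies in $\mathcal F$. Then Theorems 1 and 2 give the minimax rate for this density. For the lower bound one gives $Z^t$ an independent fair sign.

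## 3 Estimation of the density at a given point of time

We return to the target of Klemelä (2006), the density $g=f(\cdot-\mu^{t_0})$ of the observation at a site $t_0\in\mathbf T$. For $d=1$ and $t_0=T$ this is the current density.

**Theorem 3** *Under the assumptions of Theorem 2 with $q=\infty$, uniformly in $t_0$,*
$$\inf_{\hat g}\sup_{\mathcal F\times\mathcal M}E\|\hat g-g\|_2^2\asymp T^{-2s/(2s+p)}+T^{-2\gamma/(2\gamma+d)}.$$

*Proof.* The class $\mathcal M$ is invariant under reflections of the grid, so we may assume that the coordinates of $t_0$ are at most $(N+1)/2$. With $m=\lceil\delta^{-2}\rceil$ put
$$\hat\mu=X^{t_0}-\frac1m\sum_{a=1}^m\Delta_{k_a}X^{t_0},\qquad\hat g=\hat f(\cdot-\hat\mu).$$
Then $E|\hat\mu-\mu^{t_0}|^2\preceq1/m+(m/T)^{2\theta}\preceq\delta^2$. Since $s>1$,
$$\|\hat g-g\|_2\le\|\hat f-f\|_2+L|\hat\mu-\mu^{t_0}|.$$
The last two terms of (2) are $O(\delta^2)$, so Theorem 1 gives the upper bound.

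The first term of the lower bound was proved in Theorem 2 with $\mu=0$. For the second, take $f=f_0$ and compare $\mu=0$ with
$$\mu^t=c\delta\,\beta((t-t_0)/\ell)\,e_1,\qquad\ell=\lceil\delta^{-2/d}\rceil.$$
This drift lies in $\mathcal M$ for small $c$, because $\delta\le(\ell/N)^\gamma$. Since $f_0$ is a Gaussian convolution, the Kullback–Leibler divergence is at most $\sum_t|\mu^t|^2/2=O(c^2)$. Since $\beta(0)=1$, the two targets are at a distance of order $\delta$. $\square$

**Remark 5** For $\gamma<1$, the usual risk bound for a time localized kernel estimator with $m$ observations in its window is $h^{2s}+(m/T)^{2\gamma/d}+1/(mh^p)$. Its minimum has order $T^{-2/(2+p/s+d/\gamma)}$. The rate of Theorem 3 is smaller by a power of $T$, because the shape is estimated from a fixed proportion of the whole sample and only the location is estimated locally.

## A Proof of Lemma 1

Write $G_t=Z^t+V_t$, so that $W_t-\bar W=G_t+D_t^\circ-\bar G$. For any weight vector, the absolute values of the coefficients with which a given noise vector enters the $G_t$ sum, over the centers $t$, to at most $2^{r+1}$. Thus $\bar G$ is a sum of at most $T$ independent centered vectors with coefficients $O(1/T)$, and
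$$E|\bar G|^4\preceq T^{-2}. \tag{17}$$

**Part 1.** Use equal weights of length $m_0$. For $|v|\le v_0$ we have $|\varphi(v)-1|\le L^2|v|^2/2$, and hence $|\psi(v)|\le L^2|v|^2$. By independence,
$$\Gamma(v):=Ee^{iv\cdot G_t}=\exp\chi(v),\qquad\chi=\psi+Q\psi.$$
Since $E|G_t|^2\le3L^2/2$, the value $\Gamma(v)$ lies in the disc onto which $\Phi_w(v)$ is projected. Also $|\chi(v)|<\pi$, so $\chi=\log\Gamma$.

Let $H(x)=e^{ix}-1-ix$, so that $|H(x)|\le x^2/2$ and $|H'(x)|\le|x|$. Put $\bar H=\operatorname{avg}H(v\cdot(G_t+D_t^\circ))$ and $x=v\cdot\bar G$. Then $\Phi_w(v)=e^{-ix}(1+ix+\bar H)$ and $1+E\bar H=\Gamma(v)A_w(v)$. Therefore
$$|\Phi_w(v)-\Gamma(v)A_w(v)|\le x^2/2+|\bar H-E\bar H|+|x|\,|E\bar H|. \tag{18}$$

We have $\operatorname{avg}|D_t^\circ|^2\preceq1$, so $|E\bar H|\preceq|v|^2$. Moreover,
$$\operatorname{Var}H(v\cdot(G_t+D_t^\circ))\le|v|^4E\big[|G_t|^2(|G_t|+|D_t^\circ|)^2\big]\preceq|v|^4(1+|D_t^\circ|^2).$$
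Each $G_t$ is independent of all but a bounded number of the others, so $\operatorname{Var}\bar H\preceq|v|^4/T$. Now (7), (17) and (18) give $\|\Phi_w(v)-\Gamma(v)\|_P\preceq|v|^2\rho$.

The projection does not increase this error, and the logarithm is 2-Lipschitz on the disc. Hence $\|\hat\chi(v)-\chi(v)\|_P\preceq|v|^2\rho$.

Finally, $\hat\psi-\psi=\sum_{k\ge0}(-Q)^k(\hat\chi-\chi)$. By Minkowski's inequality, $Q$ also contracts the norm $\sup_v\|\chi(v)\|_P/|v|^2$ of random functions by the factor $1/2$. This proves the first bound. The second follows because $|\hat\psi|,|\psi|\le1$.

**Part 2.** Let $\Psi=\sum_{a=1}^m\sum_{j=1}^r\psi(w_ab_ju)$, and define $\hat\Psi$ in the same way from $\hat\psi$. All the arguments have length at most $v_0$, and their squared lengths sum to $O(|u|^2/m)=O(\lambda)$. Thus
$$|\Psi|+|\hat\Psi|\le C\lambda,\qquad\|\hat\Psi-\Psi\|_P\preceq\lambda\rho. \tag{19}$$

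Let $R=\operatorname{avg}e^{iu\cdot(V_t+D_t^\circ)}$, so that $ER=e^\Psi A_w(u)$. Replacing one noise vector $Z$ by an independent copy $Z'$ changes $R$ by at most $2^{r+1}|u||Z-Z'|/n$. The Efron–Stein inequality gives $\operatorname{Var}R\preceq|u|^2/T$.

Given the noise at the sites which are not centers, $\operatorname{avg}e^{iu\cdot(G_t+D_t^\circ)}$ has mean $\varphi(u)R$ and variance at most $1/n$. The statistic $\Phi_w(u)$ is this average multiplied by $e^{-iu\cdot\bar G}$. Using $|ER|\le1$ and (17),
$$\|\Phi_w(u)-\varphi(u)ER\|_P\le n^{-1/2}+|\varphi(u)|\big(\|R-ER\|_P+|u|\,\|\bar G\|_P\big)\preceq T^{-1/2}(1+|u||\varphi(u)|).$$

We have
$$\hat\varphi_w(u)-\varphi(u)A_w(u)=e^{-\hat\Psi}\big(\Phi_w(u)-\varphi(u)ER\big)+\varphi(u)A_w(u)\big(e^{\Psi-\hat\Psi}-1\big).$$
By (19), $|e^{-\hat\Psi}|\le e^{C\lambda}$ and $\|e^{\Psi-\hat\Psi}-1\|_P\preceq e^{C\lambda}\rho$. Since $|A_w(u)|\le1$, the claim follows. $\square$
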